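# When Antibody Waning Can Replace Negative Controls: Modified Treatment Policies under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of raising vaccine-induced antibody titers is confounded by unmeasured immune capacity. Proximal methods remove this confounding with two negative controls. We give conditions under which peak titers and first event times from a single cohort suffice. We assume that log titers decline at a known common rate, that every latent type can attain every peak titer, and that the hazard is an unknown force of infection times an unknown, type-specific, smooth function of the current titer. Policy means are then identified in two settings. In the first, the force of infection is continuous and nowhere infinitely differentiable, the confounder ranges over a compact space, and the hazard curves satisfy a separation condition and a curvature condition. In the second, there are finitely many separated types, of unknown number, and the force of infection is piecewise entire (for example, a spline) and nowhere constant. Identification can fail when the force of infection is constant. With finitely many types, one negative control outcome restores it under rank conditions. Finally, for a known number of types, a nonconstant log-polynomial force of infection and policies that stay inside the titer range, we construct a $\sqrt n$-consistent, asymptotically normal estimator under compactness and rank conditions. It uses no negative control and leaves the curves nonparametric.

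## 1 Introduction

A central question in vaccine research is how much disease would be prevented if a vaccine induced more antibody. Modified treatment policies (MTPs) formalize this question by replacing each person's titer $A$ with $q(A)$, for instance $A+\delta$ (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Hejazi et al., 2021). Titers are not randomized, and people who respond well to vaccination may resist disease for other reasons.

Olivas-Martinez, Gilbert and Rotnitzky (2025) addressed this problem within the proximal framework of Miao et al. (2018). They identify the MTP mean from a negative control treatment and a negative control outcome, provided two bridge equations have solutions. Their outcome records whether disease occurred, and they leave event times for future work. We show that event times, together with a standard description of waning, can make both negative controls unnecessary.

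That description says that risk depends on the titer at the time of exposure (Khoury et al., 2021; Huang and Follmann, 2025). We allow this dependence to differ across unmeasured types, and the types to be associated with the peak titer. Under a known common decay rate, common support and smoothness, we prove four results.

1. If the force of infection is continuous and nowhere smooth, every MTP mean is identified without negative controls. The confounder may be continuous and multivariate, provided its range is compact and its hazard curves satisfy separation and curvature conditions (Theorem 1).
2. The same conclusion holds within the class of models with finitely many separated types and a piecewise entire force of infection, if the latter is nowhere constant. No rank or completeness condition is needed (Theorem 2).
3. With a constant force of infection, upward policies are not identified whenever one of finitely many types has a uniformly higher hazard than another. Under rank conditions, a negative control outcome alone repairs this (Theorem 3).
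4. In a regular submodel of the second setting, the MTP mean can be estimated at rate $\sqrt n$ (Theorem 4).

The closest work on waning concerns vaccination rather than titers. Janvin and Stensrud (2024) bound the effect of delaying exposure. Ashby et al. (2025) identify time-varying vaccine effects from off-target infections, assuming that frailty does not modify the effect. Classical identification results for single-spell duration models take frailty to be independent of the covariates (Elbers and Ridder, 1982; Heckman and Taber, 1994; Brinch, 2007; see also Ruf and Wolter, 2020), which excludes confounding. Evdokimov (2011) allows dependence by using several spells per person. We observe one spell, and all variation in the covariate between people is potentially confounded.

The proofs adapt ideas from other fields. The first step for Theorem 1 is in the spirit of the Doob–Meyer theorem for rough paths (Friz and Shekhar, 2013) and of universal inputs in control theory (Sussmann, 1979). Theorems 2 and 4 combine the elimination argument behind the Kolchin–Ostrowski theorem (Kolchin, 1968) with the growth argument in Nevanlinna's proof of Borel's theorem on sums of exponentials.

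Section 2 describes the motivating example. Section 3 gives the identification results, Section 4 the estimator, and Section 5 the limitations. Proofs are in the appendices.

## 2 Motivating Example

In their analysis of the ENSEMBLE trial, Olivas-Martinez et al. take $A$ to be the Day 29 log neutralizing titer and use binding antibody as the negative control treatment. This requires binding antibody to be unrelated to disease given neutralization and the confounders. Protection by non-neutralizing antibody would violate the requirement.

Waning offers a different comparison. A participant with a high peak eventually reaches the titer that another participant had earlier. Thus people with different peaks, and hence different distributions of immune capacity, are observed at the same current titer. The peak acts as a negative control treatment for the current titer.

Two obstacles remain. First, these people reach a given titer at different stages of the epidemic. Peak titer, time and current titer are linearly dependent, as in an age–period–cohort model (Holford, 1983). Second, susceptible people leave the risk set first, so its latent composition changes. Our arguments use this depletion. It proceeds at the pace of the epidemic, whereas titers decline at a steady pace, and the difference lets us separate the two.

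## 3 Target of Inference and Identification

Let $A\in[c,d]$ be the peak log titer, $T$ the event time, $U$ the unmeasured confounder, and $T(a)$ the event time under peak titer $a$. We observe $n$ independent copies of $O=(A,\min(T,\tau))$. Measured covariates, such as site and enrollment date, are held fixed. Time is scaled so that the current log titer is
$$x=a-t\in\mathcal X:=[c-\tau,d].$$
For a set $\mathcal S\subset[c,d]$ with $p_0=P(A\in\mathcal S)>0$ and a measurable policy $q:\mathcal S\to[c,d]$, the target is
$$\psi_0=P\{T(q(A))\le\tau\mid A\in\mathcal S\}.$$
This includes the restricted and the tapered shifts of Olivas-Martinez et al.

### 3.1 Identifying Assumptions

**Assumption 1 (Consistency and latent ignorability).** $T=T(A)$, and $T(a)\perp A\mid U$ for all $a$.

**Assumption 2 (Current-titer hazard).** For $t\le\tau$,
$$S(t,a,u):=P\{T(a)>t\mid U=u\}=\exp\Big\{-\int_0^t\theta(t')\lambda(a-t',u)\,dt'\Big\}.$$
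The force of infection $\theta$ is positive and continuous, and is normalized by $\theta(0)=1$.

**Assumption 3 (Common support and smoothness).** $U$ takes values in a compact metric space $\mathcal U$. The pair $(A,U)$ has a positive continuous density $f$ with respect to $da\,d\nu(u)$, where $\nu$ is a finite measure with full support. The function $\lambda$ is positive. It and all its $x$-derivatives are continuous on $\mathcal X\times\mathcal U$.

Let $\mathcal M$ be the class of all models satisfying Assumptions 1–3. None of $\mathcal U,\nu,f,\lambda,\theta$ is known. Put $s(t,a,u)=f(a,u)S(t,a,u)$. The observed law is equivalent to
$$G(t,a):=p_A(a)P(T>t\mid A=a)=\int s(t,a,u)\,d\nu(u),$$
whereas
$$\psi_0=1-p_0^{-1}\int_{\mathcal S}\int f(a,u)\,S(\tau,q(a),u)\,d\nu(u)\,da. \tag{1}$$
A quantity is *identified in a class* if it has its true value in every member of the class with the true $G$.

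Write $J_r\lambda=(\lambda,\lambda',\dots,\lambda^{(r)})$, with derivatives taken in $x$.

**Assumption 4 (Separation).** There are $r\ge0$ and $C<\infty$ such that, for all $x,u,v$,
$$|\lambda^{(r+1)}(x,u)-\lambda^{(r+1)}(x,v)|\le C\,|J_r\lambda(x,u)-J_r\lambda(x,v)|.$$

**Assumption 5 (Curvature).** With $\lambda_{\max}(x)=\max_u\lambda(x,u)$, the function $\log\lambda_{\max}$ is not affine on any interval of length $d-c$.

By Grönwall's inequality, Assumption 4 implies that two curves with the same $J_r$ at one point coincide everywhere. For finite $\mathcal U$, the converse also holds. The analyst need not know $r$ or the family of curves.

**Example 1.** Let $\lambda(x,u)=u_1/[1+\exp\{u_2(x-u_3)\}]$, with $u$ ranging over a compact box in $(0,\infty)^2\times\mathbb R$. Baseline susceptibility, slope and protective threshold are all unmeasured, and all may be associated with $A$. The function $g=1/\lambda$ satisfies $g'''=(g'')^2/g'$, which gives Assumption 4 with $r=2$. The envelope consists of at most two logistic pieces, so Assumption 5 holds.

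### 3.2 Identification Results

Call $\theta$ *nowhere smooth* if it is not $C^\infty$ on any interval. This holds almost surely if $\log\theta$ is a path of Brownian motion or of one of its iterated integrals.

**Theorem 1.** *Suppose Assumptions 1–5 hold and $\theta$ is nowhere smooth. Then $\theta$ and the joint law of $A$ and the random curve $\lambda(\cdot,U)$ are identified in $\mathcal M$. Hence $\psi_0$ is identified in $\mathcal M$ for every policy.*

Competing models in Theorem 1 need satisfy only Assumptions 1–3. The conclusion includes the distribution of individual protection curves, which bridge equations do not supply.

Applied models often use smooth epidemic curves, to which Theorem 1 does not apply. Call $\theta$ *piecewise entire* if $[0,\tau]$ is a finite union of intervals on each of which $\theta$ agrees with an entire function. Examples are splines with unknown knots and degrees, trigonometric polynomials, and their exponentials.

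Let $\mathcal M_{\rm fin}$ consist of the models satisfying Assumptions 1–4 in which $\theta$ is piecewise entire and $\mathcal U=\{1,\dots,k\}$ for some $k$. We take $\nu$ to be counting measure, merge types with the same curve, and write $f_u,\lambda_u,S_u,s_u$.

**Theorem 2.** *Suppose the true model is in $\mathcal M_{\rm fin}$ and $\theta$ is not constant on any interval. Then $k$, $\theta$ and the pairs $(f_u,\lambda_u)$, up to relabeling, are identified in $\mathcal M_{\rm fin}$. Hence so is $\psi_0$ for every policy.*

The conclusion holds at every such model, with no exceptional set. The next result shows that the condition on $\theta$ cannot be dropped, and describes what a negative control contributes.

**Theorem 3.**

*(i) Suppose the true model is in $\mathcal M_{\rm fin}$, $\theta\equiv1$, and $\lambda_1<\lambda_2$ on $\mathcal X$. Let $q(a)\ge a$, with strict inequality on a set of positive measure. Then $\psi_0$ is not identified in $\mathcal M_{\rm fin}$, even if $k$ and $\theta$ are known.*

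*(ii) Consider the models in $\mathcal M$ with finite $\mathcal U$ in which we also observe a finitely valued $W\perp(A,T)\mid U$, and $K=(P(W=w\mid U=u))_{w,u}$ has full column rank. Suppose that in the true model, for a dense set of $x\in\mathcal X$, the vectors $(s_u(t,a))_{u\le k}$ with $a-t=x$ span $\mathbb R^k$. Then $\psi_0$ is identified in this class from the law of $(O,W)$, whether or not $\theta$ is constant.*

In particular, fix an entire $\theta$ and a policy as in part (i). Its mean is identified in $\mathcal M_{\rm fin}$ at every model with this $\theta$ if and only if $\theta$ is nonconstant.

## 4 Estimation

Identified duration models can have zero information for their parameters (see Ridder and Woutersen, 2003). We now show that a regular submodel of $\mathcal M_{\rm fin}$ permits $\sqrt n$ inference.

Extreme current titers are observed only briefly, so we trim them. Fix $0<e<\min(\tau,d-c)/2$ and set
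$$\mathcal X_e=[c-\tau+e,\,d-e],\qquad \Omega=\{(t,a)\in[0,\tau]\times[c,d]:a-t\in\mathcal X_e\}.$$

**Assumption 6 (Regularity).**

(i) $\mathcal S$ is a subinterval of $[c,d-e]$, and $q:\mathcal S\to[c+e,d-e]$ is strictly increasing with Lipschitz inverse.

(ii) The true model belongs to a known set $\mathcal K\subset\mathcal M_{\rm fin}$ of models with $k$ types, uniformly Lipschitz $f_u$, and $\theta(t)=\exp(\sum_{j=1}^m\xi_jt^j)$. The set is compact under convergence of $\xi$ and uniform convergence of $f_u$ and $\lambda_u$. The true $\xi$ is nonzero.

(iii) The true $s_1,\dots,s_k$ are linearly independent on every section of $\Omega$ with fixed $a\in[c,d]$, and on every section with fixed $x\in\mathcal X_e$.

Part (i) covers $q(a)=a+\delta$ on $[c,d-\delta-e]$ when $\delta\ge e$. An infinite-dimensional $\mathcal K$ is obtained by bounding $\xi$, $\log f_u$ and its Lipschitz constant, and $\log\lambda_u$ and each of its derivatives, while keeping the $J_r\lambda_u$ a fixed distance apart.

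**Example 2.** Let $\lambda_u=v_u\lambda_*$ with distinct $v_u>0$, let $f_u(a)\propto\exp(-\beta v_ua)$ with $\beta>0$, and let $\theta$ be increasing. Frailer types then have lower titers. Here
$$s_u\propto\exp\Big[-v_u\Big\{\beta a+\int_x^a\theta(a-y)\lambda_*(y)\,dy\Big\}\Big].$$
The expression in braces is strictly monotone in $a$ and in $x$, so part (iii) holds for every $k$.

We next choose convenient coordinates. Let $\Lambda_u$ be the antiderivative of $\lambda_u$ with mean zero on $\mathcal X_e$. On $\Omega$, integration by parts gives $\log s_u=B_u$, where
$$B_u(t,a)=\gamma_u(a)+\theta(t)\Lambda_u(x)-\int_x^{\min(a,d-e)}\theta'(a-y)\Lambda_u(y)\,dy \tag{2}$$
and $\gamma_u$ collects the terms that depend only on $a$. Regard $\eta=(\xi,\gamma,\Lambda)$ as an element of
$$\mathcal H=\mathbb R^m\times L^2[c,d]^k\times L_0^2(\mathcal X_e)^k,$$
where $L_0^2$ denotes the mean-zero functions. Define
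$$G_\eta=\sum_u\exp B_u,\qquad \Psi(\eta)=\int_{\mathcal S}\sum_u\exp\{B_u(0,a)+B_u(\tau,q(a))-B_u(0,q(a))\}\,da.$$
At the true value $\eta_0$, we have $G_{\eta_0}=G$ on $\Omega$ and $\psi_0=1-\Psi(\eta_0)/p_0$.

The derivatives of these maps in the supremum norm extend to bounded linear maps $\dot G_\eta:\mathcal H\to L^2(\Omega)$ and $\dot\Psi_\eta:\mathcal H\to\mathbb R$. Identifying $\dot\Psi_\eta$ with an element of $\mathcal H$, set
$$\omega_\eta=\dot G_\eta(\dot G_\eta^*\dot G_\eta)^{-1}\dot\Psi_\eta,\qquad \phi(O;\omega)=\int_0^{\min(T,\tau)}I\{(t,A)\in\Omega\}\,\omega(t,A)\,dt.$$
If there is no bounded inverse, put $\omega_\eta=0$. The weight $\omega_{\eta_0}$ plays the part of a treatment bridge function. We prove below that the inverse defining it exists.

The estimator uses cross-fitting (Chernozhukov et al., 2018). Split the sample into two halves. In each half, estimate $G$ by a histogram in $A$ of those still at risk at $t$, with $\lceil n^{1/3}\rceil$ equal bins. Let $\hat\eta$ minimize the $L^2(\Omega)$ distance from $G_\eta$ to this histogram over $\mathcal K$. With $\hat\omega_i$ denoting $\omega_{\hat\eta}$ from the half that excludes observation $i$, define
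$$\hat\psi=1-\frac{\sum_i\phi(O_i;\hat\omega_i)}{\sum_iI(A_i\in\mathcal S)}.$$

**Theorem 4.** *Under Assumption 6,*
$$\sqrt n(\hat\psi-\psi_0)=\frac1{p_0\sqrt n}\sum_{i=1}^n\big\{(1-\psi_0)I(A_i\in\mathcal S)-\phi(O_i;\omega_{\eta_0})\big\}+o_p(1).$$
*The summands have mean zero and finite positive variance. Their estimated sample variance is consistent, so Wald intervals have pointwise asymptotically correct coverage.*

## 5 Discussion

Under the conditions above, a changing epidemic and waning titers supply the information otherwise sought from negative controls. The price is Assumption 2. It requires a known common decay rate, a common time pattern of exposure, and no effect of the peak beyond the current titer and $U$. A new variant that alters the protection curves would violate it. These assumptions and the proximal ones are not nested, so each analysis can serve as a check on the other.

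Compactness and curvature cannot both be dropped from Theorem 1. Suppose $\lambda(x,U)=U\exp(-\beta x)$ and $\log U$ is normal given $A$. For any $b$, replacing $(\beta,U,\theta)$ by $(\beta+b,\,U\exp(bA),\,\theta(t)\exp(-bt))$ preserves the observed law and common support. Even the sign of the effect is then unidentified.

Theorems 1 and 2 do not cover every combination of confounder and epidemic curve. Theorem 1 uses fine local features of $\theta$ and gives no rate of convergence. The estimator in Theorem 4 requires a nonconvex minimization, and its variance may be large when events are rare. We have not studied it numerically. An application to ENSEMBLE would also have to handle two-phase sampling and the many titers recorded at the lowest value.

## Appendix A: Proofs of Main Results

Tildes mark a competing model with the same observed law, and $\rho=\tilde\theta/\theta$.

### A.1 Proof of Theorem 1

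**Step 1: separating waning from depletion.** For a polynomial $P$ in variables $y_0,y_1,\dots$, define
$$m_{P,a}(t)=\int P\{\lambda(a-t,u),\lambda'(a-t,u),\dots\}\,s(t,a,u)\,d\nu(u),$$
and define $\tilde m_{P,a}$ likewise. Let $\partial$ be the derivation on polynomials with $\partial y_j=y_{j+1}$. Then
$$m_{P,a}'=-m_{\partial P,a}-\theta\,m_{y_0P,a},\qquad \tilde m_{P,a}'=-\tilde m_{\partial P,a}-\theta\rho\,\tilde m_{y_0P,a}. \tag{A.1}$$
Since $m_{1,a}=\tilde m_{1,a}$, we have $\rho=m_{y_0,a}/\tilde m_{y_0,a}$.

Let $\mathcal A$ be the algebra of functions on $(0,\tau)$ generated by all these moments and the reciprocals of $m_{y_0,a}$ and $\tilde m_{y_0,a}$, for $a\in[c,d]$. It contains $\rho$. By (A.1), every $b\in\mathcal A$ is $C^1$ and
$$b'=b_0+\theta b_1\quad\text{for some }b_0,b_1\in\mathcal A. \tag{A.2}$$

This decomposition is unique. Otherwise, on some interval, $\theta$ would be a quotient of elements of $\mathcal A$ with nonvanishing denominator. If $\theta$ is $C^j$ there, induction on (A.2) makes all elements of $\mathcal A$, and therefore $\theta$, of class $C^{j+1}$. Thus $\theta$ would be $C^\infty$ on that interval, a contradiction.

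Consequently $\mathcal D_0b=b_0$ and $\mathcal D_1b=b_1$ define derivations of $\mathcal A$.

**Step 2: identifying $\theta$.** Extend these derivations coefficientwise to the formal power series ring $\mathcal A[[z]]$. Let $L_a$ and $N_a$ be the Taylor series of
$$\int\exp(-z\lambda)\,s\,d\nu\quad\text{and}\quad\int\lambda'\exp(-z\lambda)\,s\,d\nu,$$
where $\lambda$ and $\lambda'$ are evaluated at $(a-t,u)$. By (A.1),
$$\mathcal D_0L_a=zN_a,\qquad \mathcal D_0\tilde L_a=z\tilde N_a.$$
Moreover, $\mathcal D_1$ acts as $\partial_z$ on $L_a,\partial_zL_a,N_a$, and as $\rho\,\partial_z$ on their counterparts with tildes. Put
$$\chi=\sum_{j\ge1}(\mathcal D_1^{j-1}\rho)\frac{z^j}{j!},\qquad \nabla=\partial_z-\mathcal D_1.$$
Then $\nabla z=1$, $\nabla\chi=\rho$ and $\nabla\partial_z\chi=0$. By the chain rule, $\nabla$ annihilates each of
$$L_a,\quad\partial_zL_a,\quad N_a,\quad\tilde L_a\circ\chi,\quad(\partial_z\tilde L_a)\circ\chi,\quad\tilde N_a\circ\chi.$$
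A series annihilated by $\nabla$ is determined by its constant term. Hence
$$L_a=\tilde L_a\circ\chi. \tag{A.3}$$

Let $R_a=N_a/\partial_zL_a$ and $\tilde R_a=(\tilde N_a/\partial_z\tilde L_a)\circ\chi$. The denominators have invertible constant terms. Apply $\mathcal D_0$ to (A.3), divide by $(\partial_z\tilde L_a)\circ\chi$, and then apply $\nabla$. This gives
$$\mathcal D_0\chi=z(\partial_z\chi)R_a-\chi\tilde R_a,\qquad \nabla\mathcal D_0\chi=(\partial_z\chi)R_a-\rho\tilde R_a.$$
Eliminating $\tilde R_a$ yields
$$(\rho z-\chi)(\partial_z\chi)R_a=\rho\,\mathcal D_0\chi-\chi\,\nabla\mathcal D_0\chi. \tag{A.4}$$
Only $R_a$ in (A.4) can depend on $a$.

Fix $t$ and suppose $\chi\ne\rho z$ at $t$. Since $\mathbb R[[z]]$ has no zero divisors, $R_a$ does not depend on $a$. It is the Taylor series of the real analytic function
$$z\mapsto-\frac{\int\lambda'\exp(-z\lambda)\,s\,d\nu}{\int\lambda\exp(-z\lambda)\,s\,d\nu},$$
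so this function does not depend on $a$ for any real $z$.

As $z\to-\infty$, the normalized measure $\exp(-z\lambda)s\,d\nu$ concentrates near the maximizers of $\lambda(x,\cdot)$, by Assumption 3. At an interior point $x$ where $\lambda_{\max}$ is differentiable, each maximizer satisfies $\lambda'(x,u)=\lambda_{\max}'(x)$. The displayed function therefore tends to $-(\log\lambda_{\max})'(a-t)$ for almost every $a$. Since $\log\lambda_{\max}$ is Lipschitz, it must be affine on $[c-t,d-t]$. This contradicts Assumption 5.

Thus $\chi=\rho z$ at every $t$, and (A.3) is an identity between entire functions of $z$. Comparing their exponential growth rates as $z\to-\infty$ gives
$$\lambda_{\max}(x)=\rho(t)\tilde\lambda_{\max}(x)\quad\text{whenever }x+t\in[c,d].$$
Varying $t$ with $x$ fixed shows that $\rho$ is locally constant. By continuity and the normalization, $\rho\equiv1$.

**Step 3: identifying the curves.** Consider the linear space of polynomials $P$ with $m_{P,a}=\tilde m_{P,a}$ for all $a$. It contains $1$. Applying $\mathcal D_0$ and $\mathcal D_1$ shows that it is closed under $\partial$ and under multiplication by $y_0$. The identity
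$$y_{j+1}P=\partial(y_jP)-y_j\,\partial P$$
then shows, by induction, that it contains every polynomial.

Compactly supported measures are determined by their moments. Therefore the image of $s(t,a,\cdot)\,d\nu$ under $J_{r+1}\lambda(a-t,\cdot)$ is the same in both models. By continuity this also holds at $t=0$ and $t=\tau$. Taking supports, the set of values of $J_{r+1}\lambda(x,\cdot)$ is the same in both models for every $x\in\mathcal X$.

Fix a competing type $v$, and choose a true type $u$ with the same $J_{r+1}$ at one point. At each $x$, some true type $u_x$ has the same $J_{r+1}$ as $v$. Assumption 4 applied to $u_x$ and $u$ gives
$$|\tilde\lambda^{(r+1)}(x,v)-\lambda^{(r+1)}(x,u)|\le C\,|J_r\tilde\lambda(x,v)-J_r\lambda(x,u)|.$$
By Grönwall's inequality the two curves coincide. So every competing curve is a true curve.

The true curves form a compact subset of $C^r(\mathcal X)$, on which evaluation of $J_r$ at $a$ is continuous and injective. The equality of image measures at $t=0$ thus identifies the law of the curve given $A=a$. Formula (1) completes the proof. ∎

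### A.2 Proof of Theorem 2

For later use, assume only that $\sum_us_u=\sum_v\tilde s_v$ on an open convex set $\Omega'\subset(0,\tau)\times(c,d)$ whose $t$-projection is $(0,\tau)$. Take any disc $V\subset\Omega'$ over which $\theta$ and $\tilde\theta$ both agree with entire functions. Work in the differential field $\mathbb K$ of Appendix B.

The hazards $\theta\lambda_u$ are distinct in $\mathbb K$, since distinct curves cannot agree on an interval. The same holds for the $\tilde\theta\tilde\lambda_v$. In the relation $\sum_us_u-\sum_v\tilde s_v=0$, combine $s_u$ with $-\tilde s_v$ whenever their hazards are equal, and discard terms that are zero.

By Lemma B.2, no term involving a true type can remain, because $\theta$ is nonconstant. Any remaining terms would be negative functions summing to zero, so there are none. Hence $\tilde k=k$, and on a nonempty open subset of $V$ a permutation matches both the hazards and the functions $s_u$.

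On that subset $\rho(t)=\lambda_u(x)/\tilde\lambda_v(x)$, so $\rho$ is locally constant there. By analyticity it is constant on the whole piece. Continuity across pieces and $\rho(0)=1$ give $\tilde\theta=\theta$.

Fix $v$, and consider the sets
$$\{x:J_r\tilde\lambda_v(x)=J_r\lambda_u(x)\},\qquad u=1,\dots,k,$$
within the $x$-projection of $\Omega'$. They are closed and disjoint, and their union is dense because $V$ was arbitrary. By connectedness, one of them is the whole interval. All the local permutations therefore agree.

After relabeling, $\tilde\lambda_u=\lambda_u$ on this interval, and by continuity $\tilde s_u=s_u$ on the closure of $\Omega'$. Taking $\Omega'$ to be the full rectangle and setting $t=0$ gives $\tilde f_u=f_u$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Let $\Lambda_u$ be any antiderivative of $\lambda_u$ on $\mathcal X$, so that $s_u=f_u(a)\exp\{\Lambda_u(x)-\Lambda_u(a)\}$. The function $w=\exp(\Lambda_2-\Lambda_1)$ is strictly increasing. Define
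$$\tilde\Lambda_1=\Lambda_1+\log(1+\varepsilon w),\qquad \tilde f_1=f_1(1+\varepsilon w),\qquad \tilde f_2=f_2-\varepsilon f_1w,$$
and leave everything else unchanged. For small $|\varepsilon|$, positivity and separation persist. Also,
$$\tilde s_1-s_1=\varepsilon f_1(a)\exp\{\Lambda_2(x)-\Lambda_1(a)\}=s_2-\tilde s_2,$$
so $G$ is unchanged. Substitution in (1) gives
$$\tilde\psi_0-\psi_0=\frac{\varepsilon}{p_0}\int_{\mathcal S}f_1(a)\,\frac{w(q(a))-w(a)}{1+\varepsilon w(q(a))}\,\{S_1(\tau,q(a))-S_2(\tau,q(a))\}\,da.$$
The integral is strictly positive.

**Part (ii).** The vector $y(t,a)=Ks(t,a)=\tilde K\tilde s(t,a)$, with $s=(s_u)_u$, is determined by the observed law. Let $K^+$ be a left inverse of $K$, and put
$$M(x)=K\operatorname{diag}\{\lambda_u(x)\}K^+,\qquad M^-(x)=K\operatorname{diag}\{1/\lambda_u(x)\}K^+.$$
Differentiating $y$ in $t$ gives $My=\rho\tilde My$. Thus $1/\rho(t)$ is an eigenvalue of $M^-(x)\tilde M(x)$ whenever $x+t\in[c,d]$. A matrix has finitely many eigenvalues, so the continuous function $\rho$ is locally constant and hence equals $1$. The spanning condition and continuity now give $\tilde M(x)=M(x)$ on the range of $K$ for all $x$.

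For any $a$ and $a'$, the vector $b(t)=K\{f_u(a)S_u(t,a')\}_u$ solves
$$b'=-\theta(t)M(a'-t)b,\qquad b(0)=y(0,a).$$
It stays in the range of $K$, so it also solves the equation with $\tilde M$. By uniqueness it equals its counterpart in the competing model. Summing its coordinates at $t=\tau$ identifies the inner integral in (1). ∎

### A.4 Proof of Theorem 4

Unmarked norms are Hilbert space or operator norms. The exponents in $G_\eta$ and $\Psi(\eta)$ are linear in $(\gamma,\Lambda)$, bounded as maps on both $L^2$ and $L^\infty$, and smooth in $\xi$. Composition with $q$ is bounded on $L^2$ by Assumption 6(i). On sets bounded in the supremum norm, Taylor's formula therefore gives
$$\|G_{\eta+h}-G_\eta-\dot G_\eta h\|+|\Psi(\eta+h)-\Psi(\eta)-\dot\Psi_\eta h|\le C\|h\|_\infty\|h\|, \tag{A.5}$$
$$\|\dot G_{\eta+h}-\dot G_\eta\|+\|\dot\Psi_{\eta+h}-\dot\Psi_\eta\|\le C\|h\|_\infty. \tag{A.6}$$

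**Step 1: $\dot G=\dot G_{\eta_0}$ is injective.** For $h=(\dot\xi,\dot\gamma,\dot\Lambda)\in\mathcal H$, we have $\dot Gh=s^\top z$, where
$$z=\dot\gamma(a)+\theta(a-x)\dot\Lambda(x)-\int_x^{\min(a,d-e)}\theta'(a-y)\dot\Lambda(y)\,dy+b. \tag{A.7}$$
Here $b$ is the derivative of (2) in the direction $\dot\xi$. In the coordinates $(a,x)$, both $s$ and $b$ have jointly continuous $x$-derivatives of every order.

Suppose $s^\top z=0$ almost everywhere, and fix an interior point $x_0$ of $\mathcal X_e$. By Assumption 6(iii), there is a compact interval $I$ in the interior of its section such that $\int_I\theta^2ss^\top da$ is invertible for $x$ near $x_0$. Multiply $s^\top z=0$ by $\theta s$, integrate over $a\in I$, and solve for the term $\dot\Lambda(x)$.

The resulting expression is continuous near $x_0$, and it is $C^{j+1}$ there if $\dot\Lambda$ is $C^j$ there. So $\dot\Lambda$ has a $C^\infty$ version on the interior of $\mathcal X_e$. Multiplying instead by $s$ and integrating in $x$ shows that $\dot\gamma$ has a continuous version on $(c,d)$.

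We may now differentiate (A.7) in $t$ at fixed $a$, obtaining
$$\partial_tz_u=-\theta(t)\Big\{\dot\Lambda_u'(x)+\lambda_u(x)\sum_{j=1}^m\dot\xi_jt^j\Big\}.$$
Lemma B.3 applies on every disc in $\Omega$. Hence $z$ vanishes on a dense set, and by continuity on the interior of $\Omega$. Varying $t$ at fixed $x$ in the last display gives $\dot\xi=0$. Then $\dot\Lambda'=0$, so $\dot\Lambda=0$ because it has mean zero. Finally (A.7) gives $\dot\gamma=0$.

**Step 2: $\dot G$ is bounded below.** Write $\dot Gh=\mathcal P\dot\gamma+\mathcal Q\dot\Lambda+\mathcal Ch$, where
$$\mathcal P\dot\gamma=s^\top\dot\gamma(a),\qquad \mathcal Q\dot\Lambda=\theta\,s^\top\dot\Lambda(x).$$
The operator $\mathcal C$ is an integral operator with bounded kernel plus an operator of finite rank. The operator $\mathcal P^*\mathcal Q$ also has a bounded kernel. Both are therefore compact. The Gram matrices of $s$ and $\theta s$ over the sections are continuous and positive definite, so $\mathcal P$ and $\mathcal Q$ are bounded below.

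Suppose $\|h_j\|=1$ and $\dot Gh_j\to0$. Along a subsequence $h_j$ converges weakly, and its limit is $0$ by Step 1. Then $\dot\xi_j$, $\mathcal Ch_j$ and $\langle\mathcal P\dot\gamma_j,\mathcal Q\dot\Lambda_j\rangle$ all tend to zero. It follows that
$$\|\mathcal P\dot\gamma_j\|^2+\|\mathcal Q\dot\Lambda_j\|^2\to0,$$
contradicting $\|h_j\|=1$.

Thus $\dot G^*\dot G$ has a bounded inverse. By (A.6), the same is true near $\eta_0$, and $\|\omega_\eta-\omega_{\eta_0}\|\to0$ as $\|\eta-\eta_0\|_\infty\to0$.

**Step 3: the preliminary rate.** Since $G$ is Lipschitz in $a$, the histogram has integrated squared bias and variance $O(n^{-2/3})$. Hence $\|G_{\hat\eta}-G\|=O_p(n^{-1/3})$.

Section A.2, applied to the interior of $\Omega$, shows that $G_\eta=G$ within $\mathcal K$ only if $\eta=\eta_0$ up to labels. Compactness gives $\|\hat\eta-\eta_0\|_\infty=o_p(1)$ after a relabeling, which does not affect $\omega_{\hat\eta}$. Step 2 and (A.5) then give $\|\hat\eta-\eta_0\|=O_p(n^{-1/3})$.

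The functions $\gamma_u$ and $\Lambda_u$ are uniformly Lipschitz over $\mathcal K$. For uniformly Lipschitz functions on an interval, $\|g\|_\infty\le C(\|g\|^{2/3}+\|g\|)$. Therefore
$$\|\hat\eta-\eta_0\|_\infty\,\|\hat\eta-\eta_0\|=O_p(n^{-5/9}).$$

**Step 4: the expansion.** Whenever the inverse exists, $\langle\omega_\eta,\dot G_\eta h\rangle=\dot\Psi_\eta h$. Taking every $\dot\gamma_u\equiv1$ and the other components zero gives $\langle\omega_\eta,G_\eta\rangle=\Psi(\eta)$. By (A.5),
$$\langle\omega_{\hat\eta},G\rangle=\Psi(\hat\eta)+\dot\Psi_{\hat\eta}(\eta_0-\hat\eta)+O_p(n^{-5/9})=\Psi(\eta_0)+o_p(n^{-1/2}).$$

For fixed $\omega$, we have $E\phi(O;\omega)=\langle\omega,G\rangle$ and $E\phi(O;\omega)^2\le C\|\omega\|^2$. Conditioning on the other half of the sample and applying Chebyshev's inequality gives
$$n^{-1}\sum_i\{\phi(O_i;\hat\omega_i)-\phi(O_i;\omega_{\eta_0})\}=o_p(n^{-1/2}).$$
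The stated expansion follows from Slutsky's lemma. The same second-moment bound gives consistency of the variance estimator.

Finally, given $A=a\in\mathcal S$, the variable $T$ has a positive density on $(0,\tau)$. For almost every such $a$, $\phi$ tends to $0$ as $T\to0$. Since $1-\psi_0>0$, the summands are not almost surely zero. ∎

## Appendix B: Supporting Lemmas

Fix an open disc $V$ in the $(t,a)$-plane, and let $D$ denote differentiation in $t$ at fixed $a$. In the coordinates $(t,x)$, $D=\partial_t-\partial_x$. We first construct a field in which smooth functions can be divided.

By Zorn's lemma, there is a maximal family $\mathfrak F$ of nonempty open subsets of $V$ that is closed under finite intersections. By maximality, any open subset meeting all its members belongs to it. Consider continuous real functions, defined on members of $\mathfrak F$, with continuous $D$-derivatives of every order. Identify two functions if they agree on a member.

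For such a function $y$, either $\{y\ne0\}$ belongs to $\mathfrak F$ or $y$ vanishes on a member. The equivalence classes thus form a field $\mathbb K$ with derivation $D$. Any finite list of equalities and nonvanishing statements in $\mathbb K$ holds pointwise on a nonempty open subset of $V$.

Let $\theta_1,\theta_2$ be entire functions that are positive over $V$. Let $\mathbb F(\theta_1,\theta_2)$ be the subfield generated by $t$, by $\theta_1,\theta_2$ and their derivatives, and by all smooth functions of $x$. It is closed under $D$. Write $\mathbb F(\theta)=\mathbb F(\theta,\theta)$.

**Lemma B.1.** *Let $\zeta,\zeta_1,\zeta_2$ be smooth functions of $x$ that are nonzero in $\mathbb K$. Suppose nonzero $y_1,y_2\in\mathbb F(\theta_1,\theta_2)$ satisfy*
$$Dy_1/y_1=\theta_1\zeta,\qquad Dy_2/y_2=\theta_1\zeta_1-\theta_2\zeta_2.$$
*Then $\theta_1$ and $\theta_2$ are constant. In particular, if $\theta$ is nonconstant, $Dy=\theta\zeta y$ has no nonzero solution in $\mathbb F(\theta)$.*

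*Proof.* Write $y_1=P_1/P_2$ and $y_2=P_3/P_4$, where
$$P_i(t,x)=\sum_{l=1}^{M_i}\varphi_{il}(t)\,g_{il}(x)$$
and each $\varphi_{il}$ is a polynomial in $t$ and in $\theta_1,\theta_2$ and their derivatives. On some rectangle $I\times J$ in $(t,x)$, the identities hold and none of $P_i,\zeta,\zeta_1,\zeta_2$ vanishes. For each $x\in J$, the identities extend meromorphically to all complex $t$.

We may assume that, for each $i$, the $g_{il}$ are linearly independent on every subinterval of $J$. Otherwise we shrink $J$ and reduce $M_i$, which can happen only finitely often. The preimage of a proper subspace under $g_i=(g_{il})_l$ is then closed and nowhere dense. So we can successively choose $x_1,\dots,x_N\in J$, with $N=\sum_iM_i$, such that for each $i$ any $M_i$ of the vectors $g_i(x_j)$ are independent.

It follows that there is $\varepsilon>0$ such that every $z\in\mathbb C^{M_i}$ satisfies $|z\cdot g_i(x_j)|\ge\varepsilon|z|$ for all but at most $M_i-1$ indices $j$. For every complex $t$, some $j$ therefore satisfies
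$$|\partial_xP_i(t,x_j)|\le C|P_i(t,x_j)|,\qquad i=1,\dots,4.$$
Put $F_{ij}=P_i(\cdot,x_j)$, an entire function that is not identically zero. Evaluating the two identities at such an $x_j$ gives, away from the zeros of the $F_{ij}$,
$$|\theta_1(t)|+|\theta_2(t)|\le C\Big\{1+\sum_{i,j}|F_{ij}'(t)/F_{ij}(t)|\Big\}. \tag{B.1}$$

Let $\mathfrak m(R,F)$ be the mean of $\log^+|F|$ on the circle $|t|=R$. We use two facts about an entire $F\not\equiv0$ (Hayman, 1964, Chapters 1–2):

- $\log\max_{|t|\le R/2}|F(t)|\le3\,\mathfrak m(R,F)$.
- $\mathfrak m(R,F'/F)=O\{\log^+\mathfrak m(R,F)+\log R\}$ as $R\to\infty$ outside a set of finite measure. This is the lemma on the logarithmic derivative.

Put $H(R)=\mathfrak m(R,\theta_1)+\mathfrak m(R,\theta_2)$. Repeated use of the second fact gives $\mathfrak m(R,F_{ij})=O\{H(R)+\log R\}$. Then (B.1) gives
$$H(R)=O\{\log^+H(R)+\log R\},$$
again outside a set of finite measure. Thus $H(R)=O(\log R)$ along a sequence tending to infinity.

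By the first fact and Cauchy's estimates, $\theta_1$ and $\theta_2$ are polynomials. So are the $F_{ij}$. The right side of (B.1) is then bounded at infinity, and both polynomials are constant. For the last assertion, take $\theta_1=\theta_2=\theta$ and $y_2=\zeta_1=\zeta_2=1$. ∎

**Lemma B.2.** *Let $\theta,\tilde\theta$ be entire and positive over $V$. Suppose nonzero $y_1,\dots,y_N\in\mathbb K$ sum to zero and satisfy $Dy_i=-h_iy_i$ with distinct $h_i$. Suppose each $h_i$ is $\theta$ or $\tilde\theta$ times a positive smooth function of $x$, and $h_1$ has the first form. Then $\theta$ is constant.*

*Proof.* Choose a minimal index set $I\ni1$ such that $y_1$ is a linear combination of the other $y_i$, $i\in I$, over the field of constants $\ker D$. Those other elements are linearly independent over the constants. After rescaling by nonzero constants, $\sum_{i\in I}y_i=0$. Since the $h_i$ are distinct, $|I|\ge3$.

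Let $\mathbb F=\mathbb F(\theta)$ if only the first form occurs in $I$, and $\mathbb F=\mathbb F(\theta,\tilde\theta)$ otherwise. Then $D^jy_i=H_{ij}y_i$ with $H_{ij}\in\mathbb F$, and
$$\sum_{i\in I\setminus\{1\}}H_{ij}\,(y_i/y_1)=-H_{1j},\qquad j=0,\dots,|I|-2.$$
In a differential field, elements that are independent over the constants have nonzero Wronskian (Kaplansky, 1957). This system is therefore nonsingular. So every ratio $y_i/y_l$ with $i,l\in I$ lies in $\mathbb F$, and its logarithmic derivative is $h_l-h_i$.

Two indices in $I$ have the same form. Their ratio supplies the first identity of Lemma B.1. If both forms occur, a pair with different forms supplies the second. In either case Lemma B.1 shows that $\theta$ is constant. ∎

**Lemma B.3.** *Let $\theta$ be entire, nonconstant and positive over $V$, and let $\mathbb F=\mathbb F(\theta)$. Suppose nonzero $s_1,\dots,s_k\in\mathbb K$ satisfy $Ds_u=-h_us_u$, where the $h_u=\theta\lambda_u(x)$ are distinct and the $\lambda_u$ are smooth. If $z_u\in\mathbb K$, $Dz_u\in\mathbb F$ and $\sum_us_uz_u=0$, then every $z_u$ is zero.*

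*Proof.* Call a subspace of $\mathbb F^k$ stable if it is closed under $\alpha\mapsto(D\alpha_u-h_u\alpha_u)_u$. We first show that a stable subspace is spanned by coordinate vectors.

Take a nonzero $\alpha$ of minimal support in the subspace, normalized so that some $\alpha_u=1$. The vector $(D\alpha_v-(h_v-h_u)\alpha_v)_v$ lies in the subspace and has smaller support, so it is zero. Lemma B.1 gives $\alpha_v=0$ for $v\ne u$. Every subspace is spanned by its vectors of minimal support, which proves the claim.

The subspace $\{\alpha:\sum_u\alpha_us_u=0\}$ is stable and contains no coordinate vector. Hence the $s_u$ are linearly independent over $\mathbb F$.

The subspace $\{\alpha:\sum_u\alpha_us_uz_u\in\operatorname{span}_{\mathbb F}(s_1,\dots,s_k)\}$ is also stable, because $Dz_u\in\mathbb F$. It contains $(1,\dots,1)$, so it is all of $\mathbb F^k$. For each $u$ we can therefore write $s_uz_u=\sum_v\beta_vs_v$ with $\beta_v\in\mathbb F$.

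Applying $D+h_u$ and comparing coefficients gives $D\beta_v=(h_v-h_u)\beta_v$ for $v\ne u$. These $\beta_v$ vanish by Lemma B.1, so $z_u=\beta_u\in\mathbb F$. Linear independence and $\sum_us_uz_u=0$ now give $z_u=0$ for all $u$. ∎

## References

Ashby, E., Follmann, D., Janes, H., Gilbert, P. B., Ye, T., Baden, L. R., El Sahly, H. M., and Zhang, B. (2025). Debiasing hazard-based, time-varying vaccine effects using vaccine-irrelevant infections. arXiv:2511.15099.

Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory*, 23:349–354.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Díaz Muñoz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics*, 68:541–549.

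Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies*, 49:403–409.

Evdokimov, K. (2011). Nonparametric identification of a nonlinear panel model with application to duration analysis with multiple spells. Working paper, Princeton University.

Friz, P. and Shekhar, A. (2013). Doob–Meyer for rough paths. *Bulletin of the Institute of Mathematics, Academia Sinica*, 8:73–84.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32:5260–5277.

Hayman, W. K. (1964). *Meromorphic Functions*. Clarendon Press.

Heckman, J. J. and Taber, C. R. (1994). Econometric mixture models and more general models for unobservables in duration analysis. *Statistical Methods in Medical Research*, 3:279–299.

Hejazi, N. S., van der Laan, M. J., Janes, H. E., Gilbert, P. B., and Benkeser, D. C. (2021). Efficient nonparametric inference on the effects of stochastic interventions under two-phase sampling, with applications to vaccine efficacy trials. *Biometrics*, 77:1241–1253.

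Holford, T. R. (1983). The estimation of age, period and cohort effects for vital rates. *Biometrics*, 39:311–324.

Huang, Y. and Follmann, D. (2025). Exposure proximal immune correlates analysis. *Biostatistics*, 26.

Janvin, M. and Stensrud, M. J. (2024). Quantification of vaccine waning as a challenge effect. arXiv:2405.01336.

Kaplansky, I. (1957). *An Introduction to Differential Algebra*. Hermann.

Khoury, D. S., et al. (2021). Neutralizing antibody levels are highly predictive of immune protection from symptomatic SARS-CoV-2 infection. *Nature Medicine*, 27:1205–1211.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90:1151–1164.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

Olivas-Martinez, A., Gilbert, P. B., and Rotnitzky, A. (2025). Proximal causal inference for modified treatment policies. arXiv:2512.12038.

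Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica*, 71:1579–1589.

Ruf, J. and Wolter, J. L. (2020). Nonparametric identification of the mixed hazard model using martingale-based moments. *Econometric Theory*, 36:331–346.

Sussmann, H. J. (1979). Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393.
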